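# Optimal Linear Boosting with Few Errors: Linear Programming with $k$ Violations in $O((n+k^3)\log n)$ Time in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best linear combination of $d$ classification functions is a hyperplane in $\mathbb R^d$ that misclassifies the fewest of $n$ training points. Finding it is a case of linear programming with $k$ violated constraints, where $k$ is the number of errors. For $d=3$ we solve both problems deterministically, on the real RAM, in $O((n+k^3)\log n)$ time. The previous bound, due to Chan (2002), was randomized and close to $n+k^{11/4}n^{1/4}$. For every fixed $d\ge4$ we obtain $O((n+k^3)k^{d-3}\log n)$, which is $O(k^d\log n)$ once $k\ge n^{1/3}$. For two or three functions, we also compute the optimal classifier of widest margin and its exact leave-one-out error in $(n+k^d)\log^{O(1)}n$ time.

## 1 Introduction

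Suppose that real-valued classification functions $g_1,\dots,g_d$ have been trained, and that we want the combination $sign(v_0+v_1g_1+\dots+v_dg_d)$ with the least training error. Boyarshinov and Magdon-Ismail [3] solve this problem for $d=2$ in $O(mn\log n)$ time, where $m$ is the size of the smaller class. They state a bound of $O(mn^2\log n)$ for $d=3$, and ask whether three functions can be as cheap as two. These bounds are the same whether the best combination makes ten errors or $n/10$. When the functions being combined are already good, the optimum makes few errors, and the running time should reflect this.

Let $\mathcal X=\{1,\dots,n\}$ index the training data. Point $i$ has an input $\mathbf z_i$, a class $y_i\in\{-1,+1\}$, a weight $w_i>0$, and a feature vector $\mathbf x_i=(g_1(\mathbf z_i),\dots,g_d(\mathbf z_i))$. A hyperplane $\ell=(\mathbf v,v_0)$ *misclassifies* $i$ if $y_i(\mathbf v^T\mathbf x_i+v_0)\le0$. A set of points is *separable* if some hyperplane misclassifies none of them. We write $W(\mathcal Q)$ for the total weight of a set $\mathcal Q$, and use the terminology of [3].

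**Definition 1.1** *A set $\mathcal Q\subseteq\mathcal X$ is a* separator set *if $\mathcal X\setminus\mathcal Q$ is separable. It is* optimal *if it has the least possible weight $W_{opt}$, and* minimal *if no proper subset is a separator set.*

For a separable set $\mathcal S$, let $\sigma(\mathcal S)$ minimize $f(\ell)=(\|\mathbf v\|^2,v_0^2)$, in lexicographic order, subject to
$$y_i(\mathbf v^T\mathbf x_i+v_0)\ge1\qquad(i\in\mathcal S).\tag{1}$$
When $\mathcal S$ contains both classes, this is its maximum margin separator. We order hyperplanes by $f$, breaking ties lexicographically by their coordinates.

**Definition 1.2** *An* optimal fat separator *is a hyperplane $\sigma(\mathcal X\setminus\mathcal Q)$ with $\mathcal Q$ optimal. The* widest *one, $\ell(\mathcal X)$, is the first of these in the above order.*

**Linear Programming with Violations.** The underlying geometric problem is the following. We are given a family $H$ of $n$ closed halfspaces in $\mathbb R^d$, a linear function $c$, an integer $1\le k\le n$, and a bounded convex polytope $\Omega$ of constant complexity, such as a very large box. Let $V(p)$ be the set of halfspaces that $p$ *violates*, that is, those not containing $p$. A point $p\in\Omega$ is *good* if $|V(p)|\le k$. The task is to minimize $c$ over the good points, or to report that there are none. The halfspaces need not have a common point.

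**Our Contribution.** Throughout, $d\ge2$ and $\varepsilon>0$ are constants. Put
$$T_d(n,k)=\begin{cases}(n+k^d)\log n,& d=2,3,\\ (n+k^3)\,k^{d-3}\log n,& d\ge4,\end{cases}$$
$$T'_d(n,k)=n^{\varepsilon}\Big(n+k^d+(nk^{d-1})^{1-1/(\lfloor d/2\rfloor+1)}\Big).$$

**Theorem 1.3** *Linear programming with $k$ violations in $\mathbb R^d$ can be solved deterministically in time $O(T_d(n,k))$. For $d\ge4$ it can also be solved in time $O(T'_d(n,k))$ by a randomized algorithm that is correct with probability at least $1-1/n$.*

For a training set, let $k$ be the largest number of points whose total weight is at most $W_{opt}$, or $1$ if that number is zero. With unit weights and non-separable data, $k$ is the optimal number of errors.

**Theorem 1.4** *An optimal fat separator can be found within the same two bounds, without knowing $k$ in advance.*

**Theorem 1.5** *For $d=2,3$, the widest optimal fat separator $\ell(\mathcal X)$ and all $n$ leave-one-out separators $\ell(\mathcal X\setminus\{i\})$ can be computed deterministically in total time $(n+k^d)\log^{O(1)}n$.*

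Three functions can therefore be boosted optimally in $O(n\log n)$ time when $k\le n^{1/3}$, and in $O(n^2\log n)$ time when $k\le n^{2/3}$.

The algorithm of [3] rotates a line about each of $m$ pivots, and each rotation passes all $n$ points. We show that $O(k)$ pivots suffice, namely the points misclassified by any one hyperplane with $O(k)$ errors. The same holds again after a pivot has been fixed, and each final rotation needs to pass only $O(k)$ points.

**The Model of Computation.** We use the real RAM. Our own arguments do not need general position. As is customary, we assume that the cited constructions handle degenerate inputs and infinitesimals by symbolic perturbation [12].

**Paper Outline.** After reviewing earlier work, we prove Theorems 1.3 and 1.4 in Section 2, where we also treat margins. Section 3 completes the proof of Theorem 1.5, and Section 4 states what remains open.

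**Related Work.**

Matoušek [17] solves linear programming with $k$ violations in $O(nk^{d+1})$ time, or $O(nk^d)$ if the halfspaces have a common point. Data structures speed up his $O(k^{d+1})$ linear programs, giving roughly $n+k^4$ in three dimensions. Constructing the first $k$ levels of an arrangement takes roughly $n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}$ time [19].

Chan [5] obtained expected time $O((n+k^2)\log n)$ in the plane, which our planar bound only matches. In three dimensions he obtained roughly $n+k^{11/4}n^{1/4}$, and to our knowledge this has remained the best bound. At $k=n^{1/3}$ it is about $n^{7/6}$, where ours is $O(n\log n)$. Recent variants of separation with outliers are studied in [14, 22].

Without regard to $k$, the fewest errors can be found in $O(n^d)$ time. Munteanu, Omlor and Phillips [20] show that time $O(n^{d-\delta})$, for any $\delta>0$, would refute the affine degeneracy conjecture. Under that conjecture, then, the exponent in our term $k^d$ cannot be lowered. None of our theorems depends on it.

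We use the following results.

**Fact 1.6 ([8, 18])** *In fixed dimension, linear and convex quadratic programs can be solved deterministically in linear time. For a linear program in $\mathbb R^d$ one also obtains a* basis*: at most $d+1$ of the constraints that give the same optimal value, taken to be $+\infty$ in the infeasible case.*

**Fact 1.7 (Shallow cuttings [6, 15])** *Given $n$ non-vertical planes in $\mathbb R^3$ and $1\le k\le n$, one can deterministically construct the following in $O(n\log n)$ time:*

*(i) $O(n/k)$ closed convex cells of constant complexity that cover every point with at most $k$ planes strictly below it;*

*(ii) for each cell, a list of $O(k)$ planes that includes every plane passing strictly below some point of the cell.*

**Fact 1.8 ([2, 16])** *Let $d\ge4$, $b=\lfloor d/2\rfloor$ and $n\le s\le n^b$. After $O(s^{1+\varepsilon})$ preprocessing of at most $n$ halfspaces, each of the following queries takes $(n/s^{1/b})\log^{O(1)}n$ time plus the output size:*

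*(i) report the halfspaces violated by a point;*

*(ii) minimize a linear function over their intersection with $O(1)$ further halfspaces, or detect that this intersection is empty.*

**Fact 1.9 ([11])** *After $O(n\log n)$ preprocessing of $n$ points in two or three dimensions, a point extreme in direction $\mathbf v$ can be found in $O(\log n)$ time. The query accesses $\mathbf v$ only through signs of linear functions.*

## 2 Optimal Fat Separators with Few Errors

All our results come from one short list of candidate points.

**Definition 2.1** *A point $q\in\Omega$* dominates *$p\in\Omega$ if $V(q)\subseteq V(p)$ and $c(q)\le c(p)$. A* tour *is a sequence $q_1,\dots,q_M$ in $\Omega$, together with insertions and deletions that successively produce $V(q_1),\dots,V(q_M)$ from the empty set. Its* size *is $M$ plus the number of these updates. It is* complete *if every good point is dominated by some $q_t$.*

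**Theorem 2.2 (Complete Tours)** *A complete tour of size $O(k^d)$ can be constructed deterministically in time $O(T_d(n,k))$. For $d\ge4$ and any constant $C$, a tour that is complete with probability at least $1-n^{-C}$ can be constructed in time $O(T'_d(n,k))$.*

The construction rests on the next lemma. Its argument is familiar from linear programming without violations [9, 23]. We apply it to the unknown set of constraints that $p$ satisfies. Write $\partial h$ for the hyperplane bounding $h$.

**Lemma 2.3 (Pivots)** *Let $F$ be a flat, and let $a,p\in F\cap\Omega$ with $c(a)\le c(p)$. Either $a$ dominates $p$, or for some $h\in V(a)$ a point of $F\cap\Omega\cap\partial h$ dominates $p$.*

**Proof:** Let $D$ be the intersection of the halfspaces that contain $p$. If $a\in D$, then $a$ dominates $p$. Otherwise, walk along the segment from $p$ to $a$, and let $p'$ be its last point in $D$. Then $V(p')\subseteq V(p)$ and $c(p')\le c(p)$. At $p'$ the segment leaves some halfspace $h$, so $p'\in\partial h$. A segment cannot re-enter a halfspace, so $h\in V(a)$. ■

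The point $a$ does not have to be optimal, or even good. It is enough that it violates $O(k)$ halfspaces.

Call $\mathcal G\subseteq\Omega$ a *target set* if every point dominating a point of $\mathcal G$ also lies in $\mathcal G$. The good points form a target set. Fix a target set and an integer $K\ge2$.

**Definition 2.4** *An* anchor *of a flat $F$ is a point $a\in F\cap\Omega$ with $|V(a)|\le K$ and $c(a)\le c(p)$ for all $p\in F\cap\mathcal G$. A* window *of a line $F$ is a segment $[a,a']\subseteq F\cap\Omega$ that contains $F\cap\mathcal G$ and has $|V(a)|,|V(a')|\le K$.*

A *probe* of $F$ returns an anchor if $\dim F\ge2$, and a window if $\dim F=1$, along with the violation sets. It may instead report, correctly, that $F\cap\mathcal G$ is empty.

**Search**$(F)$:

1. Probe $F$. If $F\cap\mathcal G$ is reported empty, return.
2. If $F$ is a line with window $[a,a']$, output in order $a$, the points where the window crosses $\partial h$ for $h\in V(a)\cup V(a')$, and $a'$.
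3. Otherwise, output the anchor $a$. For each $h\in V(a)$ whose boundary meets $F$, call **Search**$(F\cap\partial h)$.

**Lemma 2.5** *Let $\dim F=j\ge1$. Then **Search**$(F)$ probes at most $K^{j-i}$ flats of dimension $i$, and spends $O(K^j\log K)$ time outside the probes. It produces a tour of size $O(K^j)$ that dominates every point of $F\cap\mathcal G$.*

**Proof:** In step 3 we have $a\in F\setminus\partial h$. So there are at most $K$ recursive calls, each on a flat of dimension exactly one less. This bounds the number of probes.

Consider a window. By convexity, every halfspace violated somewhere on it belongs to $V(a)\cup V(a')$. Each of these halfspaces changes status at most once along the window. Sorting therefore gives the output points and their $O(K)$ updates in $O(K\log K)$ time. Passing from one anchor or window to the next takes another $O(K)$ updates. The bounds on time and size follow.

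For domination, use induction on $j$, and let $p\in F\cap\mathcal G$. If $j=1$ and $p$ is not output, it lies strictly between two consecutive output points. A halfspace violated at either of them is violated on the whole open segment between them, and hence at $p$. The one with the smaller value of $c$ thus dominates $p$.

If $j\ge2$, apply Lemma 2.3 to the anchor. Either the anchor dominates $p$, or some point $p'$ in one of the recursive flats does. In the latter case $p'\in\mathcal G$, so by induction an output point dominates $p'$, and therefore $p$. ■

It remains to implement the probes.

### 2.1 Two and Three Dimensions

Here $\mathcal G$ is the set of good points. It may be disconnected, but it fits inside a simple convex set whose points all have few violations. The use of convex hulls of shallow cuttings follows [6].

**Lemma 2.6** *Given at most $n$ halfspaces in $\mathbb R^3$ and $1\le k\le n$, one can construct in $O(n\log n)$ time a polytope $P\subseteq\Omega$, defined by $O(n/k)$ halfspaces, that contains all good points. For every $a\in P$, the set $V(a)$ has size $O(k)$ and can be reported in $O(k+\log n)$ time.*

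**Proof:** Choose coordinates so that no bounding plane is vertical. Let $H^-$ consist of the halfspaces lying below their planes. A point violates such a halfspace exactly when the plane passes strictly below it.

If $|H^-|\le k$, put $P^-=\mathbb R^3$ and answer queries by scanning $H^-$. Otherwise apply Fact 1.7 and intersect each cell with $\Omega$. Let $U$ be the set of the $O(n/k)$ vertices of the resulting polytopes, each vertex keeping the list of its cell. Let $P^-$ be the set of points in or vertically below the convex hull of $U$. It has $O(n/k)$ facets and contains every good point.

Triangulate the upper hull of $U$, and preprocess its projection for planar point location. Given $a\in P^-$, find in $O(\log n)$ time a triangle of the upper hull, possibly degenerate, that contains $a$ or lies vertically above it. A plane strictly below $a$ is strictly below one of the vertices of this triangle. Scanning three lists therefore finds all $O(k)$ members of $H^-$ that $a$ violates.

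Define $P^+$ symmetrically for the other halfspaces, and take $P=\Omega\cap P^-\cap P^+$. ■

**Proof:** (Theorem 2.2, $d\le3$.) Let $d=3$. A minimizer of $c$ on $P\cap F$ is an anchor of $F$ with $K=O(k)$. If $F$ is a line, $P\cap F$ is a window. If $P\cap F$ is empty, $F$ has no good point.

The first probe is one linear program. For each of the $O(k)$ planes, we compute the polygon $P\cap F$ in $O((n/k)\log n)$ time, which gives its anchor. Each of the $O(k^2)$ lines lies in the plane that generated it, and we intersect it with that polygon in $O(\log n)$ time. By Lemmas 2.5 and 2.6, the total time is
$$O\big(n\log n+k\cdot(n/k)\log n+k^2(k+\log n)+k^3\log n\big)=O((n+k^3)\log n).$$

For $d=2$, regard the instance as a plane section of a three-dimensional one, and start the search at that plane. There are $O(k)$ lines, so the time is $O((n+k^2)\log n)$. ■

### 2.2 Higher Dimensions

In higher dimensions we find anchors by peeling, a device also used for shape fitting with outliers [1].

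**Lemma 2.7** *With the good points as target set and $K=(d+1)(k+1)$, a flat of dimension at least two can be probed in $O(nk)$ time.*

**Proof:** For $G\subseteq H$, let $val(G)$ be the minimum of $c$ over the points of $F\cap\Omega$ satisfying $G$. Put $G_0=H$. For $j=0,\dots,k$, use Fact 1.6 to find $B_j\subseteq G_j$ with $|B_j|\le d+1$ and $val(B_j)=val(G_j)$, and put $G_{j+1}=G_j\setminus B_j$.

Let $p\in F$ be good. The $k+1$ sets $B_j$ are disjoint, so $p$ satisfies all of some $B_j$. Hence
$$val(G_{k+1})\le val(G_j)=val(B_j)\le c(p).$$
If $val(G_{k+1})=+\infty$, there is thus no good point in $F$. Otherwise a minimizer for $G_{k+1}$ is an anchor, since it violates only removed halfspaces. ■

**Proof:** (Theorem 2.2, $d\ge4$.) *The deterministic bound.* Lemma 2.7 handles the $O(k^{d-4})$ flats of dimension at least four in total time $O(nk^{d-3})$.

Now let $F$ be one of the $O(k^{d-3})$ flats of dimension three. Discard the halfspaces containing $F$. If more than $k$ halfspaces are disjoint from $F$, it has no good point. Otherwise, set those halfspaces aside and add them to the violation sets of all anchors and window endpoints within $F$. The remaining halfspaces form a three-dimensional instance, which Section 2.1 handles in $O((n+k^3)\log n)$ time. The total is $O(T_d(n,k))$.

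*The randomized bound.* We sample as in [10]. Put each halfspace into a set $R$ independently with probability $1/(2k)$. Let $\mathcal G$ be the set of points of $\Omega$ that satisfy $R$. This is a convex target set.

There are $O(n^d)$ distinct sets $V(p)$. One with more than $K$ elements avoids $R$ with probability at most $e^{-K/(2k)}$. So for a suitable $K=O(k\log n)$, with probability at least $3/4$, every point of $\mathcal G$ has at most $K$ violations.

We find anchors and windows by optimizing over $F\cap\mathcal G$, using Fact 1.8(ii) on $R$. We find their violation sets using Fact 1.8(i) on $H$. If one of these sets has more than $K$ elements, we abandon the run.

A run makes $q=O(K^{d-1})$ queries, with total output $O(n+K^d)$. Choose $s$ as the number in $[n,n^b]$ closest to $(nq)^{b/(b+1)}$. Then
$$s+qn/s^{1/b}=O\big(n+q+(nq)^{b/(b+1)}\big).$$
After rescaling $\varepsilon$, it follows that $O(\log n)$ independent runs take time $O(T_d'(n,k))$.

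A fixed set $V(p)$ of size at most $k$ avoids $R$ with probability at least $1/2$. With probability at least $1/4$, it avoids $R$ and the run is not abandoned. In that event, Lemma 2.5 shows that all points of $\Omega$ with this violation set are dominated. Concatenate the tours of $O(\log n)$ runs, and take a union bound over the $O(n^d)$ sets. ■

**Proof:** (Theorem 1.3.) Scan a complete tour while maintaining $|V(q_t)|$. Return its best good point, or report that it has none. ■

### 2.3 From Tours to Separators

**Lemma 2.8** *Given $1\le\kappa\le n$, one can construct in time $O(T_d(n,\kappa))$ a sequence of separator sets that includes every minimal separator set of at most $\kappa$ points. It has length $O(\kappa^d)$ and is described by $O(\kappa^d)$ updates. For $d\ge4$, a sequence that includes these sets with probability at least $1-n^{-C}$ can be constructed in time $O(T'_d(n,\kappa))$.*

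**Proof:** For each choice $v_d=\pm1$, form an instance in the $d$ variables $(v_0,\dots,v_{d-1})$. Its halfspaces are
$$y_i(\mathbf v^T\mathbf x_i+v_0)\ge\eta\qquad(i\in\mathcal X),$$
and $\Omega=[-1/\eta,1/\eta]^d$ and $c=0$. For $\eta>0$, every set $V(p)$ is a separator set.

Conversely, strict separation is an open condition, so every separable set has a separator with $v_d\ne0$. After scaling, $v_d=\pm1$. There are finitely many separable sets. Hence, for all sufficiently small $\eta$, every separator set $\mathcal Q$ contains $V(p)$ for some $p\in\Omega$ in one of the two instances. We take $\eta$ infinitesimal.

Concatenate complete tours of the two instances, with parameter $\kappa$. If $|\mathcal Q|\le\kappa$, then $p$ is good, so some tour point has $V(q_t)\subseteq V(p)\subseteq\mathcal Q$. If $\mathcal Q$ is minimal, equality holds. ■

**Proof:** (Theorem 1.4.) Apply Lemma 2.8 with $\kappa=\kappa_0,2\kappa_0,4\kappa_0,\dots$, capped at $n$. Take $\kappa_0=\lceil n^{1/d}\rceil$ for $d\le3$, and $\kappa_0=1$ otherwise. Stop when $\kappa=n$, or when the lightest set $\mathcal Q$ in the sequence weighs less than the $\kappa+1$ lightest points together.

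On stopping, every optimal separator set has at most $\kappa$ points. It is also minimal, because weights are positive. It therefore occurs in the sequence, and so $\mathcal Q$ is optimal.

By the definition of $k$, we stop no later than the first $\kappa\ge k$. The deterministic costs grow geometrically and sum to $O(T_d(n,k))$. In the randomized case, the $O(\log n)$ rounds are absorbed into $n^\varepsilon$, and their failure probabilities sum to at most $1/n$ for large $C$. Finally, Fact 1.6 gives $\sigma(\mathcal X\setminus\mathcal Q)$. ■

### 2.4 The Widest Optimal Separator

To compare margins we need $\sigma$ for every set in the sequence, and we cannot afford linear time for each. The next lemma is a form of multidimensional parametric search [16, 21]. We include a proof for our objective $f$.

We use two properties of $f$. It has a unique minimizer on every nonempty closed polyhedron: first $\mathbf v$ is determined, and then $v_0$. Also, its value on a segment is at most the larger of its values at the ends.

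**Lemma 2.9** *Let $G$ be a finite set of closed halfspaces in $\mathbb R^{d+1}$ with a common point. Suppose that a deterministic oracle, given $\ell$, returns a member of $G$ violated by $\ell$ or reports that there is none. Suppose that it takes at most $\tau\ge2$ steps, and accesses $\ell$ only through signs of affine functions. Then in $\tau^{O(1)}$ time one can find the minimizer of $f$ subject to $G$, and a subset $B\subseteq G$ with the same minimizer.*

**Proof:** For a flat $F$, let $opt(B,F)$ be the minimizer of $f$ on $F$ subject to $B$, or $\bot$ if no point of $F$ satisfies $B$. We construct a *certificate* for $F$, meaning a set $B\subseteq G$ with $opt(B,F)=opt(G,F)$.

Start with $B=\emptyset$. In each round, compute $\ell=opt(B,F)$. If $\ell=\bot$, or if the oracle finds no violation at $\ell$, then $B$ is a certificate. Otherwise the round *fails*, and we add the returned halfspace to $B$. For each affine function tested in this round that is nonconstant on $F$, with zero set $Z$, we also add a recursively computed certificate $B_Z$ for $F\cap Z$.

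We claim that once $B_Z$ has been added, all later failed rounds have their points strictly on the same side of $Z$. Let $\ell'$ and $\ell''$ be two such points, possibly equal, with $f(\ell')\le f(\ell'')$. Suppose that the segment between them meets $Z$ at $u$. Both ends satisfy $B_Z$, so $u$ does too. Thus $\ell^\circ=opt(B_Z,F\cap Z)$ exists, and
$$f(\ell^\circ)\le f(u)\le f(\ell'').$$
Since $B_Z$ is a certificate, $\ell^\circ$ satisfies all of $G$. It is therefore feasible for the program that defined $\ell''$, and uniqueness gives $\ell''=\ell^\circ$. But then that round did not fail. This proves the claim.

By induction on $j$, the oracle's first $j$ tests and their outcomes agree in all failed rounds after round $j$. If rounds $\tau+1$ and $\tau+2$ both failed, they would return the same halfspace. This is impossible, because the first of them adds it to $B$.

So there are at most $\tau+2$ rounds, each with at most $\tau$ recursive calls, and the recursion has depth at most $d+1$. Every set $B$ has size $\tau^{O(1)}$, and $opt(B,F)$ is computable in time polynomial in $|B|$. Take $F=\mathbb R^{d+1}$. ■

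**Lemma 2.10** *Let $d\le3$. Let $\mathcal S_1,\dots,\mathcal S_M$ be separable sets, obtained successively from $\mathcal X$ by at most $N$ updates, where $M\le N\le n^{O(1)}$. In time $(n+N)\log^{O(1)}n$ one can compute every $\sigma(\mathcal S_t)$, together with a set $B_t\subseteq\mathcal S_t$ of size $\log^{O(1)}n$ such that $\sigma(B_t)=\sigma(\mathcal S_t)$.*

**Proof:** We use the offline method of [13]. The times at which a point is present form intervals, and there are $O(n+N)$ intervals in all. Store them in a segment tree over $\{1,\dots,M\}$. Each $\mathcal S_t$ is then the union of the point sets stored at the $O(\log n)$ nodes on one root-to-leaf path. At every node, preprocess the positive and the negative points separately by Fact 1.9.

To find a violated constraint (1) of $\mathcal S_t$, it suffices to check one extreme point of each class at each node on the path. This is an oracle for Lemma 2.9 with $\tau=O(\log^2n)$. ■

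### 2.5 The Margin under an Error Budget

One may prefer to allow $k$ exceptions and then make the margin as large as possible. This adds a variable, but it also gives the constraints a common point. Chan's reduction [4, 5] removes the extra dimension, and we repeat it with our algorithm as the subroutine.

**Theorem 2.11** *If $n$ halfspaces in $\mathbb R^4$ have a common point in $\Omega$, then linear programming with $k$ violations takes expected time $O((n+k^3)n^\varepsilon)$.*

**Proof:** Find a common point $o$. A subproblem consists of a closed simplex $\Delta$, a set $H'\subseteq H$ and a budget $k'\le k$. A point of $\Delta$ is *admissible* if it violates at most $k'$ members of $H'$. The *value* of the subproblem is the minimum of $c$ over $o$ and the admissible points. The initial subproblems come from a triangulation of $\Omega$.

To decide whether the value is less than a given $t\le c(o)$, let $\Delta'=\Delta\cap\{c\le t-\eta\}$ for an infinitesimal $\eta$. Moving toward $o$ creates no new violation, and $o\notin\Delta'$. So if $\Delta'$ has an admissible point, it has one on its boundary in $\mathbb R^4$. This boundary lies in $O(1)$ flats of dimension three, so the decision takes $O((|H'|+k^3)\log n)$ time.

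Let $r$ be a large constant. In $O(|H'|)$ time, partition $\Delta$ into $O(r^4)$ relatively open simplices, each crossed by at most $|H'|/r$ of the hyperplanes [7]. Each piece gives a child subproblem. It consists of the closure of the piece, the halfspaces whose boundaries cross it, and the budget reduced by the number of halfspaces violated throughout it. A point is admissible for the parent exactly when it is admissible for some child.

Examine the children in random order, and recurse only on those that beat the best value so far. The expected number of recursive calls is $O(\log r)$. The expected time for $m$ halfspaces therefore satisfies
$$E(m)\le O(\log r)\,E(m/r)+O((m+k^3)\log n).$$
For large enough $r$, this gives the stated bound. ■

For three functions, normalize $\|\mathbf v\|_1=1$ and treat the eight orthants separately. Theorem 2.11 then finds the largest $\gamma$ such that some combination has $y_i(\mathbf v^T\mathbf x_i+v_0)\ge\gamma$ for all but $k$ points.

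## 3 Leave-one-out error

Let $\mathcal X^{(i)}=\mathcal X\setminus\{i\}$. Put $e_i=w_i$ if $\ell(\mathcal X^{(i)})$ misclassifies $i$, and $e_i=0$ otherwise. The leave-one-out error is $\frac1n\sum_ie_i$. In [3], ties between optimal separator sets are resolved at random. Here they are resolved by the margin, as in Definition 1.2.

One sequence of separator sets serves all $n$ reduced training sets.

**Lemma 3.1** *Every optimal separator set $\mathcal Q$ of $\mathcal X^{(i)}$ equals $\mathcal Q'\setminus\{i\}$ for some minimal separator set $\mathcal Q'$ of $\mathcal X$ with $|\mathcal Q'|\le k+1$.*

**Proof:** Deleting a point cannot increase the optimal weight. So $W(\mathcal Q)\le W_{opt}$, and $|\mathcal Q|\le k$. If $\mathcal Q$ is a separator set of $\mathcal X$, it is a minimal one, since a proper subset that worked for $\mathcal X$ would also work for $\mathcal X^{(i)}$.

Otherwise take $\mathcal Q'=\mathcal Q\cup\{i\}$, which is a separator set of $\mathcal X$. By assumption $i$ cannot be dropped from it. Dropping any other point would contradict the optimality of $\mathcal Q$. ■

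**Proof:** (Theorem 1.5.) Compute $W_{opt}$, and hence $k$, by Theorem 1.4. Let $\mathcal Q_1,\dots,\mathcal Q_M$ be the sequence of Lemma 2.8 for $\kappa=\min(k+1,n)$. Put $\mathcal S_t=\mathcal X\setminus\mathcal Q_t$, and compute $\sigma(\mathcal S_t)$ and $B_t$ by Lemma 2.10. Define the lexicographically ordered pairs
$$\pi_t=\big(W(\mathcal Q_t),\ \sigma(\mathcal S_t)\big),\qquad \pi_{t,i}=\big(W(\mathcal Q_t\setminus\{i\}),\ \sigma(\mathcal S_t\setminus\{i\})\big).$$

All optimal separator sets of $\mathcal X$ occur in the sequence, so $\ell(\mathcal X)$ is the second entry of $\min_t\pi_t$. Each $\mathcal Q_t\setminus\{i\}$ is a separator set of $\mathcal X^{(i)}$, and by Lemma 3.1 all the optimal ones have this form. So $\ell(\mathcal X^{(i)})$ is the second entry of $\min_t\pi_{t,i}$. We compute these minima by dividing the pairs $(t,i)$ into three types.

**Type I: $i\in\mathcal Q_t$.** Here $\pi_{t,i}$ is $\pi_t$ with $w_i$ subtracted from its first entry. For fixed $i$, the subtraction preserves the order. The relevant values of $t$ form intervals, and there are $O(k^d)$ intervals over all $i$. One range minimum query on $\pi_1,\dots,\pi_M$ handles each interval.

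**Type II: $i\in B_t$.** There are $k^d\log^{O(1)}n$ such pairs. At each time $t$, delete and reinsert each member of $B_t$ in turn. A second application of Lemma 2.10 computes all these $\pi_{t,i}$.

**Type III: all other pairs.** Here $B_t\subseteq\mathcal S_t\setminus\{i\}\subseteq\mathcal S_t$. The two outer sets have the same $\sigma$, so $\pi_{t,i}=\pi_t$.

For all three types, $\pi_{t,i}\le\pi_t$. Indeed, either the weight decreases, or the weight is unchanged and a constraint is removed. Removing a constraint either decreases the minimum of $f$ or leaves its unique minimizer unchanged.

It follows that $\min_t\pi_{t,i}$ is the least of three values: the Type I minimum for $i$, the Type II minimum for $i$, and $\min_t\pi_t$. All of these have been computed within the stated time. Evaluating each $\ell(\mathcal X^{(i)})$ at $\mathbf x_i$ then gives the leave-one-out error. ■

## 4 Discussion

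For two or three classification functions, exact boosting costs about $n+k^d$. Up to logarithmic factors, the widest margin and the leave-one-out error cost no more. In every fixed dimension, an optimal separator takes $O(k^d\log n)$ time once $k\ge n^{1/3}$.

For $d\ge4$ we have not obtained a bound close to $n+k^d$ for all $k$. Theorem 1.3 gives it for $k\ge n^{1/3}$. With randomization and a factor $n^\varepsilon$, it also gives it for $k\le n^{1/((d-1)\lfloor d/2\rfloor)}$. Between these ranges the tour still has size $O(k^d)$, and the extra cost comes entirely from about $k^{d-1}$ probes. These probes lie on a highly structured family of flats, and we do not know whether this structure allows them to be answered faster than general range queries.

Theorem 1.5 is limited to $d\le3$ because it needs logarithmic-time extreme point queries. Finally, with very unequal weights, $k$ may be much larger than the number of points that the optimum misclassifies, and the bounds of [3] can then be better.
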